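# Minimax Limits of Double-Estimation-Friendly Inference for Measurement Error Models with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far double-estimation-friendly tests for the coefficient of a mismeasured covariate can be improved when only the variance of the measurement error is known. We test a nonzero value of the coefficient in the model of Cui, Guo, Yang and Zhang (2024), where one of two regressions may be misspecified and the error of the $X$-model is only conditionally centred. Suppose that the nuisance function and the error of the $Y$-model have tails of order $x^{-a}$ with $a<2$, and that the measurement error variance is fixed. We prove that no test has a separation rate faster than $n^{-(q-2)/(2q-2-a)}$ when the covariate and its measurement error have $q\ge4$ moments, or faster than $n^{-1/2}(\log n/\log\log n)^{1-a/2}$ when they are sub-Gaussian. A characteristic function test attains both rates in fixed dimension, and also in high dimension under a strong sparsity condition. In fixed dimension, the root-$n$ rate returns once the law of the measurement error is known. Finally, we consider regular linear alternatives with independent errors, at which the measurement error happens to be Gaussian. If the regression error there is Laplace, or Student with finite variance, no uniformly valid test has more local power than the one-sided least squares score test.

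## 1 Introduction

A reliability study usually reports the variance of a measurement error and little else about its distribution. For linear regression this is enough, because the least squares score can be corrected by a term that involves only that variance (Nakamura, 1990). The correction was carried over to partially linear models by Liang et al. (1999) and to high dimensional models by Li et al. (2021). Cui et al. (2024) showed that it has the double-estimation-friendly (DEF) property of Shah and Bühlmann (2023). Their test remains valid if either the $Y$-model or the $X$-model is misspecified, provided that the errors are sub-Gaussian and the misspecified function is bounded.

Outcomes such as medical costs and biomarker levels often have heavy tails, and it is natural to try to remove these restrictions. Without measurement error this is easy. One replaces the residual of the $Y$-model by a bounded transformation of it, which preserves both the DEF property and the root-$n$ rate. There are also positive results with measurement error. Spiegelman (1979) obtained root-$n$ estimators without specifying the error laws. The estimator of Nghiem et al. (2020) needs no moments when the errors are symmetric and independent of an asymmetric covariate. Evdokimov and Zeleneev (2023) corrected general smooth moment conditions when the measurement error shrinks polynomially with $n$. None of these results covers a misspecified regression with a measurement error of fixed size.

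Known lower bounds for a single coefficient concern error-free covariates and come from the difficulty of estimating the nuisance regressions (Cai and Guo, 2017; Bradic et al., 2022; Jin et al., 2025). We identify a different obstacle, namely the unknown shape of the measurement error. It is present even when the $X$-model is known. To our knowledge, its cost for DEF inference has not been determined before. Our contribution has two parts.

First, we find the exact minimax separation rate for a nonzero null value when the $Y$-model has tail index $a<2$, including its dependence on the measurement error variance. The lower bound holds in every dimension. The matching test works in fixed dimension and for sufficiently sparse high dimensional models. For a measurement error of fixed size the rate is always slower than $n^{-1/2}$. With Cauchy-type tails and four moments, for example, it is $n^{-2/5}$.

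Second, we show that the obstacle persists at finite variance. At the regular linear alternatives of Section 4, which have Gaussian measurement error and include Laplace and Student regression errors, the local power of the test of Cui et al. (2024) cannot be improved by any uniformly valid DEF test. These are error laws for which one would normally abandon least squares.

Section 2 gives the model and the lower bound. Section 3 constructs the matching test, Section 4 treats local power, and Section 5 discusses what remains open. All proofs are in the Appendix.

We use the following notation. The sub-Gaussian norm is $\|S\|_{\psi_2}=\inf\{c>0:\mathbb E\exp(S^2/c^2)\le2\}$. We write $\|S\|_{[q]}$ for the $L^q$ norm if $q<\infty$ and for $\|S\|_{\psi_2}$ if $q=\infty$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. For complex variables, $\operatorname{Cov}(A,B)=\mathbb E(AB)-\mathbb EA\,\mathbb EB$.

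## 2 Model Setting and Lower Bound

We observe $n$ independent copies of $(Y,W,\mathbf Z)$, with $\mathbf Z\in\mathbb R^p$, from
$$
Y\text{-model: }\ Y=X\beta+g(\mathbf Z)+\varepsilon,\qquad X\text{-model: }\ X=f(\mathbf Z)+\eta,\qquad W=X+U .
$$
As in Cui et al. (2024), $\mathbb E(\eta\mid\mathbf Z)=0$, the error $\varepsilon$ is independent of $(X,\mathbf Z)$, and $U$ is independent of $(X,\mathbf Z,\varepsilon)$ with mean zero and known variance $\sigma_U^2$. We take $\varepsilon$ to be centred whenever it is integrable. The null hypothesis is $H_0:\beta=\beta^*$, and a DEF test has to be valid under each of the following models.

- (a) $g(\mathbf z)=\mathbf z^\top\boldsymbol\gamma_0$, and $f$ is unknown.
- (b) $f(\mathbf z)=\mathbf z^\top\boldsymbol\theta_0$, and $g$ is unknown.

In both cases $\boldsymbol\theta_0$ denotes the coefficient of the linear projection of $X$ on $\mathbf Z$. For fixed $a>0$, $4\le q\le\infty$ and $K>0$, we impose the following conditions.

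- **(B1)** $\mathbb E\mathbf Z=0$. For every unit vector $v$, $\|\mathbf Z^\top v\|_{\psi_2}\le K$ and $\mathbb E(\mathbf Z^\top v)^2\ge K^{-2}$.
- **(B2)** $|\beta|\le K$. The vector $\boldsymbol\theta_0$, and also $\boldsymbol\gamma_0$ under (a), lies in $\mathcal B=\{v:\|v\|_0\le s,\ \|v\|_2\le K\}$.
- **(B3)** $\|f(\mathbf Z)\|_{[q]}$, $\|\eta\|_{[q]}$ and $\|U/\sigma_U\|_{[q]}$ are at most $K$. Moreover, $\sigma_\eta^2=\mathbb E\eta^2\ge K^{-2}$ and $\mathbb E(\eta^2\mid\mathbf Z)\le K^2$.
- **(B4)** $P(|g(\mathbf Z)|>x)+P(|\varepsilon|>x)\le Kx^{-a}$ for $x\ge1$.

Conditions (B1)–(B3) keep the design and the covariate regular, and $s=p$ imposes no sparsity. Condition (B4) replaces the bounded $g$ and the sub-Gaussian $\varepsilon$ of Cui et al. (2024).

Let $\mathcal P=\mathcal P(a,q,K)$ be the set of models of type (a) or (b) that satisfy (B1)–(B4). Let $\mathcal P_0$ and $\mathcal P_1(\rho)$ be its subsets with $\beta=\beta^*$ and with $|\beta-\beta^*|\ge\rho$. The value $\beta^*$ is fixed, while $p\ge s\ge1$ and $\sigma_U\in(0,1]$ may depend on $n$. For $a<2$, define
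$$
\rho_n=\frac{M_n^{1-a/2}}{\sqrt n},\qquad
M_n=\begin{cases}\max\left\{1,\ (\sqrt n\,\sigma_U^q)^{1/(q-1-a/2)}\right\},&q<\infty,\\[1mm]
\max\left\{1,\ \dfrac{\log n}{\log(\sigma_U^{-1}\log n)}\right\},&q=\infty .\end{cases}\tag{1}
$$

**Theorem 1.** *Suppose that $\beta^*\ne0$, $0<a<2$, and $K$ exceeds a constant depending only on $(a,q,\beta^*)$. For every $\alpha_1>0$ there is $c>0$ such that, for all large $n$, all $p,s,\sigma_U$ and every test $\psi$,*
$$
\inf_{\mathcal P_1(c\rho_n)}\mathbb E\psi\le\sup_{\mathcal P_0}\mathbb E\psi+\alpha_1 .
$$
*This remains true if both classes are restricted to models (b) with $\mathbf Z\sim N(0,I_p)$, $f=0$, $\mathbb E\{\mathbf Zg(\mathbf Z)\}=0$ and Gaussian $\varepsilon$.*

For fixed $\sigma_U$, the rate is
$$
\rho_n\asymp n^{-\frac{q-2}{2q-2-a}}\quad(q<\infty),\qquad
\rho_n\asymp\frac1{\sqrt n}\Big(\frac{\log n}{\log\log n}\Big)^{1-a/2}\quad(q=\infty).
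$$
The linear projections of $f$ and $g$ vanish in the models used, so no sparsity assumption on them can remove the bound.

The proof rests on an ambiguity. A rare jump in $W$ that leaves $Y$ unchanged may belong to $U$. It may also belong to $X$, with $g(\mathbf Z)$ cancelling its effect on $Y$. In the first case the jump uses up part of the known variance $\sigma_U^2$, and in the second it does not. The two explanations therefore call for different attenuation corrections. The second explanation requires a small recentring to restore $\mathbb E(\eta\mid\mathbf Z)=0$, and heavy tails conceal this recentring.

**Remark 1.** For $q<\infty$, we have $\rho_n\asymp n^{-1/2}$ exactly when $\sigma_U=O(n^{-1/(2q)})$. This is the order below which Evdokimov and Zeleneev (2023) correct moment conditions when $U$ has $q$ moments. Theorem 1 shows that the order is necessary in our problem. For $q=\infty$, we have $\rho_n\asymp n^{-1/2}$ exactly when $\sigma_U$ is polynomially small in $n$.

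## 3 Test Statistic Construction

Let $V=Y-W\beta^*$ and $\varphi(t)=\mathbb Ee^{-\mathrm it\beta^*U}$. Under $H_0$ and model (b), for any $\boldsymbol\gamma$ and small $t$,
$$
\frac{\operatorname{Cov}\{W-\mathbf Z^\top\boldsymbol\theta_0,\ e^{\mathrm it(V-\mathbf Z^\top\boldsymbol\gamma)}\}}{\mathbb Ee^{\mathrm it(V-\mathbf Z^\top\boldsymbol\gamma)}}
=\frac{\mathbb E(Ue^{-\mathrm it\beta^*U})}{\varphi(t)}=:k_U(t).\tag{2}
$$
Under model (a), the same identity holds with $\boldsymbol\gamma=\boldsymbol\gamma_0$ and any vector in place of $\boldsymbol\theta_0$. Thus (2) is a doubly robust form of the identity of Kotlarski (1967), whose extension to conditionally centred errors was used by Schennach (2004). It determines $\varphi$ near zero. We test whether the recovered function has the known curvature $\varphi''(0)=-\beta^{*2}\sigma_U^2$.

From the first half of the sample, compute
$$
\hat{\boldsymbol\theta}=\arg\min_{\boldsymbol\theta\in\mathcal B}\sum_{j\le n/2}(W_j-\mathbf Z_j^\top\boldsymbol\theta)^2,
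$$
$$
\hat{\boldsymbol\gamma}=\arg\min_{\boldsymbol\gamma\in\mathcal B}\sum_{j\le n/4}\Big[1+\big\{V_{2j}-V_{2j-1}-(\mathbf Z_{2j}-\mathbf Z_{2j-1})^\top\boldsymbol\gamma\big\}^2\Big]^{1/2}.
$$
Put $R=W-\mathbf Z^\top\hat{\boldsymbol\theta}$ and $S=V-\mathbf Z^\top\hat{\boldsymbol\gamma}$. With $\mathbb P_n$ the average over the second half, define
$$
\hat k(t)=\frac{\mathbb P_n\{(R-\mathbb P_nR)e^{\mathrm itS}\}}{\mathbb P_ne^{\mathrm itS}},\qquad
\hat\varphi(t)=\exp\Big\{-\mathrm i\beta^*\int_0^t\hat k(u)\,du\Big\}.
$$

Differentiating $\hat\varphi$ twice at zero would return the least squares score, so we differentiate at a coarser resolution. Fix a real Schwartz function $\kappa$ with $\int e^{\mathrm iuy}\kappa(y)\,dy=1$ for $|u|\le1$. For constants $t_0$ and $A$, let $M=\lceil AM_n\rceil$ and
$$
L_MF=-\frac M{t_0}\int F\{t_0\sin(y/M)\}\,\kappa'(y)\,dy,\qquad
T_{CF}=\beta^{*2}\sigma_U^2+\operatorname{Re}L_M\hat\varphi' .\tag{3}
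$$
We set $T_{CF}=0$ if the denominator of $\hat k$ vanishes somewhere on $[-t_0,t_0]$. The dimension is restricted as follows.

- **(B5)** $s\log^2(2p)=O(M_n^b)$ for a fixed $b$ with $0\le b<\min(a,2-a)$.

Condition (B5) always holds for fixed $p$. It also permits $p\gg n$. For instance, if $a=1$, $q=4$ and $\sigma_U$ is fixed, then $s\log^2(2p)$ may grow like any power of $n$ below $n^{1/5}$.

**Theorem 2.** *Let $0<a<2$ and $\alpha\in(0,1)$.*

- *(i) Suppose that $\beta^*\neq0$ and (B5) holds. There are constants $t_0,A,C_1,C_2$ such that, for all large $n$, the test $\psi=1\{|T_{CF}|>C_1\rho_n\}$ satisfies*
$$
\sup_{\mathcal P_0}\mathbb E\psi\le\alpha,\qquad\inf_{\mathcal P_1(C_2\rho_n)}\mathbb E\psi\ge1-\alpha .
$$
- *(ii) Suppose that $p$ is fixed, and that either $\beta^*=0$ or the law of $U$ is known, the case $U=0$ included. Then the same conclusion holds with $n^{-1/2}$ in place of $\rho_n$ and $\hat k(t_1)-k_U(t_1)$ in place of $T_{CF}$, for a suitable constant $t_1$.*

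Theorems 1 and 2(i) show that $\rho_n$ is the minimax separation rate under (B5), with no logarithmic gap. Part (ii) shows that, in fixed dimension, the entire factor $M_n^{1-a/2}$ is the price of knowing the variance of $U$ instead of its law.

## 4 Local Power under Non-Gaussian Errors

The statistic of Cui et al. (2024) is
$$
T_{DF}=\frac{\sum_j\hat\Psi_j}{(\sum_j\hat\Psi_j^2)^{1/2}},\qquad
\hat\Psi_j=(W_j-\mathbf Z_j^\top\tilde{\boldsymbol\theta})(V_j-\mathbf Z_j^\top\tilde{\boldsymbol\gamma})+\sigma_U^2\beta^*,
$$
where, for fixed $p$, $\tilde{\boldsymbol\theta}$ and $\tilde{\boldsymbol\gamma}$ are least squares estimators. We now ask whether its local power can be raised when $\varepsilon$ is not Gaussian. Let $Q_n$ be a model with $\beta=\beta^*+c/\sqrt n$ in which the error laws do not depend on $n$ and the following conditions hold.

- **(C1)** Both (a) and (b) hold, (B1) and (B2) hold with a fixed constant, and the first coordinate $Z_1$ has a continuous distribution. The variables $\mathbf Z,\eta,\varepsilon,U$ are independent, $U\sim N(0,\sigma_U^2)$, and $\eta$ is sub-Gaussian with an everywhere positive density.
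- **(C2)** The error $\varepsilon$ has mean zero and $P(|\varepsilon|>x)=O(x^{-a})$. Its density $p_\varepsilon$ is positive and absolutely continuous, with finite Fisher information.
- **(C3)** If $F$ is continuous, $\mathbb EF(\varepsilon+u)^2<\infty$ and $\mathbb EF(\varepsilon+u)=0$ for all real $u$, then $F=0$.

These conditions describe only the alternative at which power is evaluated. The test must still be valid on all of $\mathcal P_0$. Condition (C3) is completeness of the location family of $\varepsilon$. Lemma 6 verifies it for the Laplace law and for Student laws with more than one degree of freedom. Define
$$
\sigma_1^2=(\sigma_\eta^2+\sigma_U^2)(\mathbb E\varepsilon^2+\beta^{*2}\sigma_U^2)+\beta^{*2}\sigma_U^4\in(0,\infty].
$$

**Theorem 3.** *Suppose that $\beta^*\ne0$, $q=\infty$, (C1)–(C3) hold, and $K$ is sufficiently large.*

- *(i) In any dimension, tests with $\limsup_n\sup_{\mathcal P_0}\mathbb E\psi_n\le\alpha$ satisfy*
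$$
\limsup_n\mathbb E_{Q_n}\psi_n\le\Phi\big(|c|\sigma_\eta^2/\sigma_1-z_\alpha\big).\tag{4}
$$
- *(ii) If $a>2$ and $p$ is fixed, the one-sided test based on $T_{DF}$ has asymptotic level $\alpha$ uniformly on $\mathcal P_0$ and attains (4).*

The envelope (4) depends on the variance of $\varepsilon$, and its Fisher information plays no role. For Student errors with two degrees of freedom, $\sigma_1=\infty$ and the bound equals $\alpha$ for every $c$. Hence root-$n$ testing also fails at the boundary $a=2$.

Laplace and Student laws are not sub-Gaussian, but the conclusion carries over approximately to bounded errors. Let $\chi$ be a smooth even function supported on $[-1,1]$, with $0\le\chi\le1=\chi(0)$.

**Corollary 1.** *In the setting of Theorem 3, let $\mathbf Z\sim N(0,I_p)$ and $\boldsymbol\theta_0=\boldsymbol\gamma_0=0$, and let $p_\varepsilon$ be symmetric with finite variance. Replace $p_\varepsilon$ by the density proportional to $p_\varepsilon(x)\chi(x/B)^2$. Then (4) holds up to an additive error that tends to zero as $B\to\infty$. For this, the level is needed only over null models with $f=0$, $|g|\le B$, $\mathbb E\{\mathbf Zg(\mathbf Z)\}=0$, and $\eta,\varepsilon,U$ of sub-Gaussian norm at most $K$.*

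These null models satisfy the tail, boundedness and sparsity conditions of Cui et al. (2024).

## 5 Discussion

This work shows that the DEF property, together with knowledge of $\sigma_U^2$ alone, ties the test to least squares. For a nonzero null value and a measurement error of fixed size, tails of index $a\le2$ rule out the root-$n$ rate. At the alternatives of Section 4 with finite variance, a robust score cannot gain local power.

Several restrictions remain. The lower bounds use the freedom, present in the model of Cui et al. (2024), for the law of $\eta$ to depend on $\mathbf Z$. They do not apply if $\eta$ is assumed independent of $\mathbf Z$. We do not claim that (B5) is the weakest possible sparsity condition, and the test in Theorem 2 uses $(a,q,K,s)$ as inputs. The exact rate at $a=2$ is not determined here, nor is the power envelope at non-Gaussian $U$.

## Appendix

We write $\sigma=\sigma_U$ and $\delta=\beta-\beta^*$. Constants $C$ may change from line to line and do not depend on $n,p,s$. In the proofs of Theorems 1 and 2 they do not depend on $\sigma$ either. In the lower bounds we take $\beta^*=1$, which amounts to dividing $Y$ by $\beta^*$.

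### Proof of Theorem 1

We need three lemmas. The first hides an unobserved variable inside $g$, by the device of Robins and Ritov (1997) and Shah and Peters (2020).

**Lemma 1.** *Let $(\eta,\Gamma)$, $\varepsilon$, $U$ and $\mathbf Z$ be independent, with $\mathbb E(\eta\mid\Gamma)=0$ and $Z_1$ continuously distributed. Put*
$$X=\mathbf Z^\top\boldsymbol\theta_0+\eta,\qquad W=X+U,\qquad Y=X\beta+\mathbf Z^\top\boldsymbol\gamma+\Gamma+\varepsilon,$$
*where $\|\boldsymbol\gamma\|_2\le K_1$. Assume (B1)–(B4) with constant $K_1$, with $\Gamma$ in place of $g(\mathbf Z)$ and $\mathbb E(\eta^2\mid\Gamma)$ in place of $\mathbb E(\eta^2\mid\mathbf Z)$.*

*Then the law of $n\geq2$ copies of $(Y,W,\mathbf Z)$ is within total variation distance $3/n$ of a mixture of $n$-sample laws of models (b) in $\mathcal P(a,q,K)$, where $K$ depends only on $(a,q,K_1)$. These models have the same $\beta$, $\boldsymbol\theta_0$ and laws of $\mathbf Z,\varepsilon,U$. In each of them, $g(\mathbf z)-\mathbf z^\top\boldsymbol\gamma$ is a function of $|z_1|$ with finitely many values, all in the support of $\Gamma$.*

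*Proof.* Condition $(\eta,\Gamma)$ on $|\Gamma|\le B$. Take $B$ so large that the discarded event has probability at most $n^{-2}$ and $\mathbb E\eta^2$ is at most halved. This preserves the conditional law of $\eta$ given $\Gamma$ and costs at most $1/n$ in total variation.

Divide the range of $|Z_1|$ into $N$ cells of equal probability, and draw independent copies $\Gamma_1,\dots,\Gamma_N$ of $\Gamma$. On cell $l$, set $g(\mathbf z)=\mathbf z^\top\boldsymbol\gamma+\Gamma_l$ and let $\eta$ follow its conditional law given $\Gamma=\Gamma_l$. Each draw defines a model (b).

With probability at least $1-n^2/N$, the $n$ observations fall in distinct cells. Given such covariates, the $n$ pairs $(\eta,\Gamma)$ are independent under the mixture and have the required law.

As $N\to\infty$, the law of large numbers gives (B3), and the Glivenko–Cantelli theorem on $[-B,B]$ gives (B4), with a larger constant and with probability tending to one. Take $N$ large and discard the remaining draws. ∎

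Let $w(x)=(1+|x|)^{-1-a}$. We use the elementary bounds $w*w\le Cw$ and $w(x+y)\le(1+|y|)^3w(x)$.

**Lemma 2.** *There is a probability density $h\asymp w$ with $|h^{(k)}|\le C_0^{k+1}w$ for all $k\ge0$.*

*Proof.* Take $h$ proportional to the convolution of $w$ with $(\sin x/x)^4$. Integrating over $[-1,1]$ gives $h\ge w/C$. The second factor is entire and is bounded by $Ce^{4|y|}w(x)$ at $x+\mathrm iy$. Hence $h$ is entire and obeys a bound of the same form. Cauchy's estimate on a circle of radius $k\geq1$ gives
$$|h^{(k)}(x)|\le C\,k!\,k^{-k}e^{4k}(1+k)^3w(x)\le C_0^{k+1}w(x).\qquad∎$$

**Lemma 3.** *Let $\nu$ be a symmetric measure on $[-B,B]$ with mass $\lambda$. Let $G$ have density $h$, and let $J\sim(1-\lambda)\delta_0+\nu$ be independent of $G$, where $\delta_0$ is the point mass at zero. For a given $\beta$, put*
$$
\Gamma=G-\beta J,\qquad \mathcal AF(x)=\int F(x+\beta y)\,\nu(dy),\qquad u(x)=\int y\,h(x+\beta y)\,\nu(dy).
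$$
*Suppose that $\lambda\le\bar\lambda$ and $\mathcal Ah\le\bar\lambda h$ for some $\bar\lambda\le1/4$. Then there is a function $m$ such that $\mathbb E\{J+m(G)\mid\Gamma\}=0$ and*
$$
|m|\le2B\bar\lambda,\qquad|m+u/h|\le4B\bar\lambda^2,\qquad\mathbb Em(G)^2\le4\int\frac{u^2}h,\qquad\mathbb E(J^2\mid\Gamma)\le2B^2\bar\lambda .
$$

*Proof.* The operator $\mathcal A$ has norm at most $\bar\lambda$ for the norm $\sup|F|/h$. The same is true for the norm $(\int F^2/h)^{1/2}$, because
$$(\mathcal AF)^2\le(\mathcal Ah)\,\mathcal A(F^2/h)\le\bar\lambda h\,\mathcal A(F^2/h).$$
Let $\mathcal D=(1-\lambda)I+\mathcal A$. By the Neumann series, $\|\mathcal D^{-1}\|\le2$ and $\|\mathcal D^{-1}-I\|\le4\bar\lambda$ in both norms. Set $m=-(\mathcal D^{-1}u)/h$. Since $|u|\le B\bar\lambda h$, the first three bounds follow.

The density of $\Gamma$ is $\mathcal Dh$. Therefore
$$
\mathbb E\{J+m(G)\mid\Gamma\}=\frac{u+\mathcal D(mh)}{\mathcal Dh}(\Gamma)=0,\qquad
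\mathbb E(J^2\mid\Gamma)\le\frac{B^2\mathcal Ah}{(1-\lambda)h}(\Gamma)\le 2B^2\bar\lambda.\qquad∎
$$

**Proof of Theorem 1.** The constants in this proof depend only on $a$ and $q$.

If $M_n$ is bounded by such a constant, take $f=g=0$, standard normal $\eta$ and $\varepsilon$, and normal $U$. The slopes $1$ and $1+c/\sqrt n$ then give $n$-sample laws with Kullback–Leibler divergence at most $Cc^2$, which suffices. We may therefore assume that $M_n$ is large.

*Step 1: two models.* Let $G,J_0,J_1$ be independent, where $J_j$ is built from a measure $\nu_j$ as in Lemma 3. Suppose that $v_j=\mathbb EJ_j^2\le\sigma^2$ and $v=v_0-v_1\in(0,1]$. Put $\beta_0=1$ and $\beta_1=1/(1+v)$, so that $|\beta_1-1|\ge v/2$. Let $m_j$ be given by Lemma 3 for $(\nu_j,\beta_j)$.

Model $j\in\{0,1\}$ has slope $\beta_j$, $\boldsymbol\theta_0=\boldsymbol\gamma=0$, and
$$
\eta=N_j+J_j+m_j(G),\qquad U=N_j'+J_{1-j},\qquad\Gamma=G-\beta_jJ_j,\qquad\varepsilon=N_j''.
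$$
Here $N_j,N_j',N_j''$ are further independent centred normal variables with variances $1/\beta_j$, $\sigma^2-v_{1-j}$ and $2-\beta_j$. Then $\mathbb EU^2=\sigma^2$, $\mathbb E(\eta\mid\Gamma)=0$ and $\mathbb E\eta^2\ge1$. Chebyshev's inequality gives $P(|\Gamma|>x)\le Cx^{-a}$ for $x\geq1$. The observations are
$$
\binom WY=\binom{N_j+N_j'}{\beta_jN_j+N_j''}+\binom{J_0+J_1}{G}+m_j(G)\binom1{\beta_j}.
$$
Under both models, the Gaussian vector has covariance matrix
$$\begin{pmatrix}1+\sigma^2-v_1&1\\1&2\end{pmatrix},$$
whose eigenvalues are bounded away from zero. This is the Gaussian non-identifiability of Reiersøl (1950). Conditioning on $(G,J_0,J_1)$ shows that the divergence between the two laws of $(W,Y)$ satisfies
$$
\mathrm{KL}\le C\,\mathbb E\{m_0(G)-m_1(G)\}^2+Cv^2\,\mathbb Em_1(G)^2.\tag{5}
$$

*Step 2: a wide jump.* For $M\ge1$ and a small constant $c>0$, set
$$v=cM^{1-a/2}/\sqrt n,\qquad \lambda_*=3v/M^2.$$
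Let $\nu_*$ be $\lambda_*$ times the uniform law on $[-M,M]$, so that $\int y^2d\nu_*=v$. Put $u_*(x)=\int yh(x+y)\,\nu_*(dy)$. Then $|u_*|\le\lambda_*/2$ everywhere, and $|u_*(x)|\le C\lambda_*Mh(x)$ for $|x|>2M$. Splitting the integral at $|x|=2M$ gives
$$
\int u_*^2/h\le C\lambda_*^2M^{2+a}\le Cc^2/n.\tag{6}
$$

*Step 3: the case $q<\infty$.* Take $M=M_n$, $\nu_0=\nu_*$ and $\nu_1=0$. By (1), $M\le n^{1/4}$ and $v=c\sigma^qM^{2-q}\le\sigma^2$. Also $\mathbb E|J_0|^q\le\lambda_*M^q=3c\sigma^q$.

The density of $\nu_*$ is at most $C\lambda_*M^aw$. Thus Lemma 3 applies with $B=M$ and $\bar\lambda=C\lambda_*M^a$, where
$$B^2\bar\lambda=CvM^a\le CcM^2/\sqrt n\le Cc.$$
Hence $m_0$ and $\mathbb E(J_0^2\mid\Gamma)$ are bounded, and both models satisfy the hypotheses of Lemma 1. Since $m_1=0$, (5) and (6) give $n\,\mathrm{KL}\le Cc^2$.

*Step 4: the case $q=\infty$.* Wide jumps are no longer allowed. We replace $\nu_*$ by a signed measure on $[-\sigma,\sigma]$ with the same low order moments. Moment matching is a standard tool for lower bounds; see Lepski et al. (1999).

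Let $A_0=\max(1,2eC_0)$, $M=M_n/(56A_0)\ge1$ and $D=2\lceil A_0M\rceil\le4A_0M$. Let $\mathcal IF$ be the polynomial of degree at most $D$ that interpolates $F$ at the $D+1$ equally spaced points from $-\sigma$ to $\sigma$. Define a symmetric signed measure $\mu$ on these points by
$$\int F\,d\mu=\int\mathcal IF\,d\nu_*.$$
In particular, $\int y^2d\mu=v$. On $[-M,M]$, the absolute values of the Lagrange basis polynomials sum to at most
$$
\sum_{l=0}^D\frac{(2M)^D}{(2\sigma/D)^D\,l!\,(D-l)!}\le\Big(\frac{2eM}\sigma\Big)^D\le\Big(\frac{\log n}\sigma\Big)^{2D}\le n^{1/7}.
$$
Since $\lambda_*\le3c/\sqrt n$, the total variation of $\mu$ is at most $n^{-1/3}$.

Let $\nu_0$ and $\nu_1$ be the positive and negative parts of $\mu$. Then $v_0-v_1=v$ and $|J_j|\le\sigma$. Lemma 3 applies with $B=1$ and $\bar\lambda=Cn^{-1/3}$, so both models satisfy the hypotheses of Lemma 1 with $q=\infty$.

Write $F_x(y)=yh(x+y)$. The second bound of Lemma 3, together with $|h'|\le Ch$ and $|\beta_1-1|\le v\le n^{-1/3}$, gives
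$$
m_1(x)-m_0(x)=\frac1{h(x)}\int F_x\,d\mu+O(n^{-2/3})
$$
uniformly in $x$. By Lemma 2 and the remainder formula for interpolation,
$$
\sup_{|y|\le M}|\mathcal IF_x-F_x|\le(M+D+1)\,C_0^{D+2}(1+M)^3\frac{(2M)^{D+1}}{(D+1)!}\,w(x)\le Cw(x).
$$
The last step uses $(2C_0M)^{D+1}/(D+1)!\le2^{-D}$ and $M\le D$. It follows that
$$m_1-m_0=u_*/h+O(\lambda_*+n^{-2/3}).$$
As $|m_1|\le Cn^{-1/3}$, (5) and (6) yield $n\,\mathrm{KL}\le Cc^2+Cn^{-1/3}$.

*Step 5: conclusion.* In both cases $|\beta_1-1|\ge c\rho_n/C$. By Pinsker's inequality, the two $n$-sample laws are within $Cc+o(1)$ in total variation. Apply Lemma 1 to each of them with $\mathbf Z\sim N(0,I_p)$. The resulting functions $g$ are even, so $\mathbb E\{\mathbf Zg(\mathbf Z)\}=0$. Choosing $c$ small completes the proof. ∎

### Proof of Theorem 2

All $O_p$ terms below are uniform over $\mathcal P$. Put $r_n=\{s\log^2(2p)/n\}^{1/2}$, which tends to zero by (B5). Let $a_1=(a+b)/2<\min(a,1)$ and $\tau=\operatorname{Var}(X-\mathbf Z^\top\boldsymbol\theta_0)\in[K^{-2},C]$.

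**Lemma 4.** *We have $\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|_2=O_p(r_n)$. Under (a), we also have $\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma_0\|_2\le C|\delta|+O_p(r_n)$.*

*Proof.* In each case the estimation error $u$ minimizes an average $\mathbb P_n'\varrho(\xi-\mathbf D^\top u)$ over a set that contains zero. It satisfies $\|u\|_0\le2s$ and $\|u\|_2\le2K$. For $\hat{\boldsymbol\theta}$, we have $\varrho(x)=x^2$, $\mathbf D=\mathbf Z$ and $\xi=W-\mathbf Z^\top\boldsymbol\theta_0$. For $\hat{\boldsymbol\gamma}$, we have $\varrho(x)=(1+x^2)^{1/2}$, and $\mathbf D,\xi$ are the pair differences of $\mathbf Z$ and $\delta X+\varepsilon-\beta^*U$.

By the Paley–Zygmund inequality and tightness, there is a constant $C$ such that the event
$$\{|\xi|\le C,\ C^{-1}\le|\mathbf D^\top v|\le C\}$$
has probability bounded below for every unit vector $v$. As $v$ ranges over $2s$-sparse vectors, these events form a VC class of dimension $O(s\log 2p)=o(n)$. Their empirical frequencies are therefore bounded below simultaneously, with probability tending to one. Since $\varrho''$ is positive and continuous, Taylor's formula then gives
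$$\|u\|_2^2\le C\,|\mathbb P_n'\varrho'(\xi)\mathbf D^\top u|.$$

Nemirovski's inequality (Dümbgen et al., 2010) gives
$$
\mathbb E\|(\mathbb P'_n-\mathbb E)\varrho'(\xi)\mathbf D\|_\infty^2\le \frac{C\log(2p)}n\,\mathbb E\|\varrho'(\xi)\mathbf D\|_\infty^2\le \frac{C\log^2(2p)}n .
$$
Consequently $\|u\|_2\le C\|\mathbb E\varrho'(\xi)\mathbf D\|_2+O_p(r_n)$.

For $\hat{\boldsymbol\theta}$, this expectation is zero. For $\hat{\boldsymbol\gamma}$, the pair difference of $\varepsilon-\beta^*U$ is symmetric and independent of $\mathbf D$. As $\varrho'$ is odd, bounded and Lipschitz, the expectation has norm at most $C|\delta|$. ∎

**Lemma 5.** *There is $t_0\in(0,1]$ such that, with probability tending to one,*
$$
|\hat k(t)-k_U(t)-\mathrm i\delta\tau t|\le C|\delta||t|^{1+a/2}+\zeta(t)\qquad\text{for all }|t|\le t_0 .
$$
*Here $\zeta$ is a nonnegative process. Its conditional mean given the first half of the sample is at most*
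$$C\{n^{-1/2}|t|^{a/2}+r(|t|^{a_1}+n^{-1/2})\},\qquad\text{where } r=O_p(r_n).$$

*Proof.* Condition on the first half. Put $\Delta=\boldsymbol\theta_0-\hat{\boldsymbol\theta}$. Let $r=\|\Delta\|_2$ under (b), and add $(\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma_0\|_2-C|\delta|)_+$ to it under (a). Write $R=\tilde X+U$ and $S=H-\beta^*U$, where
$$\tilde X=X-\mathbf Z^\top\hat{\boldsymbol\theta},\qquad H=\delta X+g(\mathbf Z)-\mathbf Z^\top\hat{\boldsymbol\gamma}+\varepsilon.$$
The tails of $S$ and $H$ are bounded by $Cx^{-a}$. Any variable $\xi$ with such tails satisfies
$$
\mathbb E\min(1,t^2\xi^2)\le C|t|^a.\tag{7}
$$
Choose $t_0$ so that $\mathbb E\min(2,t_0|S|)\le1/4$ throughout $\mathcal P$. Then $|\mathbb Ee^{\mathrm itS}|\ge1/2$ on $[-t_0,t_0]$, and the same holds for $\mathbb P_ne^{\mathrm itS}$ with probability tending to one.

Since $U$ is independent of $(\tilde X,H)$, the population version of $\hat k$ is $k_U+k_H$, where
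$$k_H(t)=\operatorname{Cov}(\tilde X,e^{\mathrm itH})/\mathbb Ee^{\mathrm itH}.$$

Under (a), write $H=\varepsilon+H_1$ with $H_1=\delta X+\mathbf Z^\top(\boldsymbol\gamma_0-\hat{\boldsymbol\gamma})$. The independent term $\varepsilon$ cancels from $k_H$. We have $\|H_1\|_{[4]}\le C(|\delta|+r)$. Also $\operatorname{Cov}(\tilde X,H_1)=\delta\tau+O(r)$, because $X-\mathbf Z^\top\boldsymbol\theta_0$ is uncorrelated with $\mathbf Z$. Taylor expansion gives
$$k_H(t)=\mathrm i\delta\tau t+O(|\delta|t^2+r|t|).$$

Under (b), we have $\tau=\sigma_\eta^2$, $\tilde X=\eta+\mathbf Z^\top\Delta$ and $H=\delta\eta+H_2$, where $H_2$ is a function of $(\mathbf Z,\varepsilon)$. By $\mathbb E(\eta\mid\mathbf Z,\varepsilon)=0$, (B3) and (7),
$$
\operatorname{Cov}(\eta,e^{\mathrm itH})=\mathbb E\{\eta e^{\mathrm itH_2}(e^{\mathrm it\delta\eta}-1)\}=\mathrm i\delta\tau t+O(|\delta||t|^{1+a/2}).
$$
Next, $|e^{\mathrm itH}-1|\le2|tH|^{a_1}$ and $a_1<a$. Hölder's inequality and (B1) therefore give $|\operatorname{Cov}(\mathbf Z^\top\Delta,e^{\mathrm itH})|\le Cr|t|^{a_1}$. Finally, $\mathbb Ee^{\mathrm itH}=1+O(|t|^{a/2})$. Under either model, we conclude that
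$$
|k_H(t)-\mathrm i\delta\tau t|\le C|\delta||t|^{1+a/2}+Cr|t|^{a_1}.\tag{8}
$$

It remains to bound the sampling error. Put $\xi_t=e^{\mathrm itS}-1$. The numerator of $\hat k$ is the sample covariance of $R$ and $\xi_t$, and the denominator is $1+\mathbb P_n\xi_t$. The mean absolute error of each is at most
$$Cn^{-1/2}[\mathbb E\{(1+R^2)|\xi_t|^2\}]^{1/2}.$$
Write $S=S_1+S_2$, with $S_1=\varepsilon$ under (a) and $S_1=g(\mathbf Z)+\varepsilon$ under (b). Then $S_2$ and $R$ have bounded fourth moments, and
$$|\xi_t|^2\le8\min(1,t^2S_1^2)+2t^2S_2^2.$$
Under (a), $R$ is independent of $S_1$. Under (b), $R=\eta+U+\mathbf Z^\top\Delta$ and $\mathbb E(\eta^2+U^2\mid S_1)\le C$. Hence (7) gives
$$\mathbb E\{(1+R^2)|\xi_t|^2\}\le C(|t|^a+r^2).$$
Take $\zeta(t)$ to be a constant multiple of the sum of the two absolute errors and $r|t|^{a_1}$. Together with (8), this proves the lemma. ∎

**Proof of Theorem 2.** We first record two properties of $L_M$. If $F$ is a polynomial of degree at most $M$, then $F\{t_0\sin(y/M)\}$ is a trigonometric polynomial with frequencies in $[-1,1]$. Since $-\int e^{\mathrm iuy}\kappa'(y)\,dy=\mathrm iu$ for such frequencies, $L_MF=F'(0)$. Moreover, for each fixed $d\ge0$,
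$$
M\int|t_0\sin(y/M)|^d\,|\kappa'(y)|\,dy\le C_dM^{1-d}.\tag{9}
$$

*Bias.* For $q<\infty$, the function $\varphi'$ differs from its Taylor polynomial of degree $\lceil q\rceil-2$ by at most $C\sigma^q|t|^{q-1}$. If $A\ge q$, then (9) and (1) give
$$|L_M\varphi'-\varphi''(0)|\le C\sigma^qM^{2-q}\le C\rho_n.$$

For $q=\infty$, use the Taylor polynomial of degree $M-1$. On $[-t_0,t_0]$, the remainder is at most
$$\mathbb E|\beta^*U|^{M+1}/M!\le(C\sigma/\sqrt M)^M.$$
Put $\Lambda=\log(\sigma^{-1}\log n)$, so that $M\ge A\log n/\Lambda$. For $A\ge\max(C^2,4)$,
$$\log\{\sqrt M/(C\sigma)\}\ge(\Lambda-\log\Lambda)/2\ge\Lambda/4.$$
The remainder is thus at most $1/n$, and the bias is $O(M/n)=O(\rho_n)$.

*Signal and noise.* Put $d(t)=\hat k(t)-k_U(t)$, $I(t)=\int_0^td(u)\,du$ and $\omega=\int_{-t_0}^{t_0}\zeta=O_p(r_n)$. By Lemma 5, $|I(t)|\le C|\delta|t^2+\omega$. Since $\varphi'=-\mathrm i\beta^*k_U\varphi$, we have
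$$\hat\varphi'=(\varphi'-\mathrm i\beta^*d\,\varphi)e^{-\mathrm i\beta^*I}.$$
Use $|\varphi'(t)|\le C|t|$ and $|\varphi(t)-1|\le Ct^2$. With probability tending to one,
$$
|\hat\varphi'(t)-\varphi'(t)-\beta^*\delta\tau t|\le C\{|\delta||t|^{1+a/2}+\zeta(t)+\omega|t|\}.
$$
Apply $L_M$, and use (9) and Markov's inequality. The last two terms contribute
$$
O_p\big(n^{-1/2}M^{1-a/2}+r_nM^{1-a_1}+r_nMn^{-1/2}+r_n\big)=O_p(\rho_n),
$$
because $r_n=O(n^{-1/2}M^{b/2})$, $a_1<1$ and $M=O(n^{1/4})$. Combining this with the bias bound gives
$$
|T_{CF}-\beta^*\tau\delta|\le C|\delta|M^{-a/2}+O_p(\rho_n),
$$
where $C$ does not depend on $A$. Choose $A$ so large that $CM^{-a/2}\le|\beta^*|K^{-2}/2$. Then $T_{CF}=O_p(\rho_n)$ on $\mathcal P_0$, and $|T_{CF}|\ge|\beta^*\delta|/(2K^2)-O_p(\rho_n)$ on $\mathcal P$. This proves (i).

In the setting of (ii), the function $k_U$ is known, being zero if $\beta^*=0$. Lemmas 4 and 5 do not use $\beta^*\ne0$ or $\sigma>0$, and they apply with $b=0$ and $r_n\asymp n^{-1/2}$. Choose $t_1\in(0,t_0]$ with $Ct_1^{a/2}\le K^{-2}/2$. Then $|d(t_1)|=O_p(n^{-1/2})$ on $\mathcal P_0$, and $|d(t_1)|\ge|\delta|t_1/(2K^2)-O_p(n^{-1/2})$ on $\mathcal P$. ∎

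### Proof of Theorem 3

**Lemma 6.** *Condition (C3) holds for Laplace laws and for Student laws with $d>1$ degrees of freedom.*

*Proof.* Both densities are symmetric, so the hypothesis of (C3) reads $F*p_\varepsilon=0$. For the Laplace law with scale $\lambda$, we have $F=(1-\lambda^2\partial^2)(F*p_\varepsilon)=0$.

For the Student law we use the weighted Wiener theorem of Beurling (1938), which says the following. Suppose that $\int(1+|x|)^rp_\varepsilon(x)\,dx<\infty$ and the Fourier transform of $p_\varepsilon$ has no real zero. Then a function bounded by $C(1+|x|)^r$ whose convolution with $p_\varepsilon$ vanishes is zero almost everywhere.

The Student characteristic function is positive, since the law is a normal scale mixture. Take $r=(1+d)/2<d$. For continuous $k$ with compact support, $\mathbb EF(\varepsilon)^2<\infty$ and the Cauchy–Schwarz inequality give $|F*k(x)|\le C(1+|x|)^r$. As $(F*k)*p_\varepsilon=0$, we get $F*k=0$ for every such $k$. Hence $F=0$. ∎

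**Proof of Theorem 3(i).** *Step 1: reduction to a projection.* Subtract the linear means under $Q_n$ from $W$ and $Y$. This leaves $O=(\eta+U,\beta\eta+\varepsilon)$, which is independent of $\mathbf Z$. We continue to call its coordinates $(W,Y)$, and we take expectations at $\beta=1$. The score for $\beta$ in the latent model is $\ell=-\eta\,p_\varepsilon'(\varepsilon)/p_\varepsilon(\varepsilon)$.

Let $s_1(\eta,\varepsilon)$ and $s_2(U)$ be bounded functions with
$$
\mathbb Es_1=0,\qquad\mathbb E(\eta s_1\mid\varepsilon)=0,\qquad\mathbb Es_2=\mathbb E(Us_2)=\mathbb E(U^2s_2)=0.\tag{10}
$$
Multiply the density of $(\eta,\varepsilon)$ by $1+s_1/\sqrt n$ and the density of $U$ by $1+s_2/\sqrt n$. Call the new pair $(\eta,\Gamma)$. Then $\mathbb E(\eta\mid\Gamma)=0$, and the first two moments of $U$ are unchanged.

Apply Lemma 1 with slope $1$, $\boldsymbol\gamma=\boldsymbol\gamma_0+c\boldsymbol\theta_0/\sqrt n$ and a zero regression error. (A normal error of small enough variance would serve equally well, since $(\eta,\Gamma)$ has a density.) It shows that $\psi_n$ has asymptotic level at most $\alpha$ along this perturbed sequence.

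Both the perturbed sequence and $Q_n$ are differentiable in quadratic mean. This property passes to $O$, with scores $\mathbb E(s_1+s_2\mid O)$ and $c\,\mathbb E(\ell\mid O)$, and it implies local asymptotic normality (van der Vaart, 1998, Chapter 25). The Neyman–Pearson lemma then gives
$$
\limsup_n\mathbb E_{Q_n}\psi_n\le\Phi\big(\|\mathbb E(c\ell-s_1-s_2\mid O)\|_{L^2}-z_\alpha\big).\tag{11}
$$

Bounded functions are dense among the square integrable solutions of (10). For $s_1$, truncate it to $\bar s_1$, subtract $\operatorname{sign}(\eta)\,\mathbb E(\eta\bar s_1\mid\varepsilon)/\mathbb E|\eta|$, and centre the result. For $s_2$, there are only finitely many constraints.

Let $\mathcal H$ be the space of centred square integrable functions of $O$ that are orthogonal to all such $s_1$ and $s_2$. The infimum of the norm in (11) is the norm of the projection of $c\ell$ on $\mathcal H$.

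*Step 2: the space $\mathcal H$.* Let $\phi\in\mathcal H$ and $H(x,y)=\mathbb E\phi(x+U,y)$. Orthogonality to all $s_1$ means that $\mathbb E(\phi\mid\eta,\varepsilon)=\eta F(\varepsilon)$ for some $F$ with $\mathbb EF(\varepsilon)^2<\infty$. The densities are positive, so
$$
H(x,y)=xF(y-x)\qquad\text{for almost all }(x,y).\tag{12}
$$
For almost every $y$, the Gaussian convolution $H(\cdot,y)$ is entire. Thus $F(z)$ agrees almost everywhere with $H(y-z,y)/(y-z)$, which is meromorphic with no pole other than $y$. Using two different values of $y$ shows that $F$ has an entire version.

Let $\mathrm{He}_k$ be the Hermite polynomials. Differentiating (12) in $x$ gives
$$
\mathbb E\{\phi\,\mathrm{He}_k(U/\sigma)\mid\eta,\varepsilon\}=(-\sigma)^k\{\eta F^{(k)}(\varepsilon)-kF^{(k-1)}(\varepsilon)\}.\tag{13}
$$
Parseval's identity and the independence of $\eta$ and $\varepsilon$ yield
$$
\sigma_\eta^2\sum_{k\ge0}\frac{\sigma^{2k}}{k!}\,\mathbb EF^{(k)}(\varepsilon)^2\le\mathbb E\phi^2 .
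$$
Hence, for every real $u$, the series $F''(\varepsilon+u)=\sum_ku^kF^{(k+2)}(\varepsilon)/k!$ converges in $L^2$.

For $k\ge3$, the function $s_2=\mathrm{He}_k(U/\sigma)$ satisfies (10). Taking expectations in (13) therefore gives $\mathbb EF^{(k-1)}(\varepsilon)=0$. It follows that $\mathbb EF''(\varepsilon+u)=0$ for all $u$, and (C3) gives $F(z)=c_0+c_1z$.

Put $\Psi=W(Y-W)+\sigma^2$. The function $c_0W+c_1\Psi$ has the same conditional Hermite coefficients (13) as $\phi$, so it equals $\phi$. If $\mathbb E\varepsilon^2=\infty$, then $c_1=0$.

*Step 3: the projection.* We have $\mathbb E(\ell W)=0$. If $\mathbb E\varepsilon^2<\infty$, direct calculation also gives
$$\mathbb E(W\Psi)=0,\qquad\mathbb E(\ell\Psi)=\sigma_\eta^2,\qquad\mathbb E\Psi^2=\sigma_1^2.$$
Whether or not $\sigma_1$ is finite, the projection of $c\ell$ on $\mathcal H$ thus has norm at most $|c|\sigma_\eta^2/\sigma_1$. With (11), this proves (4). ∎

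**Proof of Theorem 3(ii).** Let $R_0$ and $S_0$ be the residuals of $W$ and $V$ from their population linear projections on $\mathbf Z$. Put $\Psi=R_0S_0+\sigma^2\beta^*$. As $a>2$, the variables $\mathbf ZR_0$, $\mathbf ZS_0$ and $\Psi$ have uniformly bounded moments of some order above two. Both least squares errors are therefore $O_p(n^{-1/2})$, and expansion gives
$$
\sum_j(\hat\Psi_j-\Psi_j)=O_p(1),\qquad\sum_j(\hat\Psi_j-\Psi_j)^2=O_p(1).
$$

Under $H_0$, we have $R_0=\tilde f+\eta+U$ and $S_0=\tilde g+\varepsilon-\beta^*U$. Here $\tilde f$ and $\tilde g$ are the projection residuals of $f$ and $g$, and one of them vanishes. Hence $\mathbb E\Psi=0$. The interaction between $U$ and the other variables contributes
$$\sigma^2\operatorname{Var}\{\tilde g+\varepsilon-\beta^*(\tilde f+\eta)\}\ge\sigma^2\beta^{*2}K^{-2}$$
to the variance of $\Psi$. Lyapunov's theorem now gives $T_{DF}\to N(0,1)$ uniformly on $\mathcal P_0$.

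Under $Q_n$, we have $\mathbb E\Psi=c\sigma_\eta^2/\sqrt n$ and $\operatorname{Var}\Psi\to\sigma_1^2$. Thus $T_{DF}\to N(c\sigma_\eta^2/\sigma_1,1)$, and the one-sided test attains (4). ∎

### Proof of Corollary 1

Fix bounded $s_1,s_2$ satisfying (10) under $p_\varepsilon$, and put $u=c\ell-s_1-s_2$. Let $\mathbb E_B$ denote expectation under the tapered density. Its ratio $r_B(\varepsilon)$ to $p_\varepsilon$ converges boundedly to one.

Under the tapered law, $s_1-\mathbb E_Bs_1$ and $s_2$ satisfy (10), and the score for $\beta$ is
$$\ell_B=\ell-\frac{2\eta\,\chi'(\varepsilon/B)}{B\,\chi(\varepsilon/B)}.$$
Step 1 of the proof of Theorem 3(i) gives (11) for these functions. By Lemma 1, the null models it uses have the properties listed in the corollary.

As $B\to\infty$, we have $\mathbb E_B(\ell_B-\ell)^2=O(B^{-2})$ and $\mathbb E_Bs_1\to0$. Moreover,
$$
\mathbb E_B\{\mathbb E_B(u\mid O)^2\}=\mathbb E\left[\frac{\mathbb E(ur_B\mid O)^2}{\mathbb E(r_B\mid O)}\right]\longrightarrow\mathbb E\{\mathbb E(u\mid O)^2\}
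$$
by dominated convergence, since the integrand is at most $C\,\mathbb E(u^2\mid O)$. By Steps 2 and 3, $s_1$ and $s_2$ can be chosen so that the limit exceeds $c^2\sigma_\eta^4/\sigma_1^2$ by an arbitrarily small amount. The value of $\sigma_1$ under the tapered law converges to its value under $p_\varepsilon$, which completes the proof. ∎
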